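\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\endpf{\hbox{\vrule height1.5ex width.5em}}
\def\K{{\mathcal K}}
\def\M{{\mathcal M}_q}
\def\A{{\mathcal A}}
\def\tu{\widetilde u}
\begin{document}
\title{Identification of a Norm-Constrained Space-Time Potential through a Generic Observation of One Approximate Periodic Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study a parabolic equation whose unknown potential $e(x,t)$ lies in a given closed ball of $L^\infty(0,T;L^q(\Omega))$, $\frac{n+2}{2}<q<\infty$. One approximate periodic solution, with unknown low initial modes, is observed over a subdomain $\omega$. The source is known and bounded, and it vanishes outside $\omega$. If $\omega$ is not dense in $\Omega$, no potential in the interior of the ball is determined by its observation. We prove that a Baire generic attainable observation nevertheless determines the potential, within the ball, on all of $\Omega\times(0,T)$, and that the inverse is continuous at such an observation. We also prove that the least squares problem has a unique solution for generic data, although not for all data. Both generic statements hold as well for a generic source in $L^2$, with no support condition. The main step is a unique continuation theorem for a forward-backward system with a non-Lipschitz nonlinearity.

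\medskip
{\bf Key words.} Identification of parameters, approximate periodic solution, single measurement, generic uniqueness, unique continuation, Carleman inequality.

\medskip
{\bf AMS subject classification.} 35R30, 35B60, 49K20, 49K40.

\section{Introduction}

Fix $T>0$, a bounded $C^2$ domain $\Omega\subset{\bf R}^n$ and a nonempty subdomain $\omega$. Put $Q=\Omega\times(0,T)$ and $Q^\omega=\omega\times(0,T)$. We study the equation
$$
u_t+L_0u+e(x,t)u=f\ \ \mbox{in }Q,\qquad u=0\ \ \mbox{on }\partial\Omega\times(0,T),
\eqno(1.1)
$$
where $L_0u=-\partial_j(a^{ij}(x)\partial_iu)+c(x)u$. All functions are real, and we always assume:

\noindent (I): the matrix $(a^{ij})$ is symmetric, uniformly elliptic and Lipschitz on $\overline\Omega$, and $c\in L^\infty(\Omega)$;

\noindent (II): $f\in L^2(Q)$ is known, and for given $M>0$ and $\frac{n+2}2<q<\infty$ the potential belongs to
$$
\M=\{e\in L^\infty(0,T;L^q(\Omega)):\ \|e(\cdot,t)\|_{L^q(\Omega)}\le M\ \mbox{for a.e. }t\}.
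$$
This is the setting of Lei [16], whose first order terms amount to a bounded change of $c$.

Let $X_1,X_2,\dots$ be orthonormal Dirichlet eigenfunctions of $L_0$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $X_1>0$. Let $\Pi$ be the orthogonal projection onto $E={\rm span}\{X_1,\dots,X_\K\}$. A solution of (1.1) is {\it $\K$-approximate periodic} if $u(T)-u(0)\in E$. By [16, Theorem 1.2], every large $\K$ has the following property:

\noindent (III): for all $e\in\M$, $a\in E$ and $f\in L^2(Q)$, there is exactly one $\K$-approximate periodic weak solution $u=u(e,a,f)$ with $\Pi u(0)=a$, and, uniformly in $e$,
$$
\|u\|_{C([0,T];L^2(\Omega))}+\|u\|_{L^2(0,T;H^1_0(\Omega))}\le C(|a|+\|f\|_{L^2(Q)}).
$$
Throughout, $\K\ge1$ is a fixed integer for which (III) holds. The observation map and the set of attainable observations are
$$
\Phi(e,a)=u(e,a,f)|_{Q^\omega},\qquad \A=\Phi(\M\times E)\subset L^2(Q^\omega).
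$$
The set $\A$ is closed (see Section 2), so it is a complete metric space. For a datum $\tu\in L^2(Q^\omega)$, Lei considered

\medskip
{\it Problem $(P)$.} Minimize $\|\Phi(e,a)-\tu\|_{L^2(Q^\omega)}$ over $(e,a)\in\M\times E$.

\medskip
\noindent It is proved in [16] that $(P)$ has a solution, and the uniqueness of the optimal potential is left open. If $(e,a)$ solves $(P)$, we call $\Phi(e,a)$ a {\it best fit} of $\tu$.

Behind this lies a more basic question. {\it Can one solution, seen only over $\omega$, determine $e(x,t)$ in the whole cylinder, and how many of the attainable observations do so?} One expects very few. Indeed, one can add a small bump to $u$ away from $\omega$ and read off a new potential from (1.1). We will show that, in the sense of Baire category, most of them do.

\bigskip
{\bf Definition 1.1.} {\it
(a) Problem $(P)$ is well posed if every minimizing sequence converges in the norm of $L^q(Q)\times E$. In particular, its solution is then unique.

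(b) An observation $y\in\A$ is determining if $(P)$ is well posed for $\tu=y$. This means that $y=\Phi(e,a)$ for exactly one pair in $\M\times E$, and that $\Phi(e_m,a_m)\to y$ implies $e_m\to e$ in $L^q(Q)$ and $a_m\to a$.

(c) A datum $\tu\in L^2(Q^\omega)$ is rough if its extension by zero is locally bounded in $Q$ and if, for a.e. $t$, there is no ball $B\subset\omega$ with $\tu(\cdot,t)\in H^1(B)$.}

\bigskip
Our main results concern sources that act in the observed region:
$$
f\in L^\infty(Q),\qquad f=0\ \mbox{ outside }Q^\omega.
\eqno(F)
$$
The passive case $f=0$ is included.

\bigskip
{\bf Theorem 1.2.} {\it Assume $(F)$.

(a) The determining observations form a dense $G_\delta$ subset of $\A$.

\noindent If $\Omega\setminus\overline\omega\ne\emptyset$, then also:

(b) If ${\rm ess\,sup}_t\|e(\cdot,t)\|_{L^q(\Omega)}<M$, a continuum of potentials in $\M$ produce the observation $\Phi(e,a)$. Such observations are dense in $\A$.

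(c) The observations produced by potentials vanishing outside $\overline\omega\times(0,T)$ form a closed nowhere dense subset of $\A$.}

\bigskip
No geometric condition is imposed on $\omega$. By (c), the potential determined by a generic observation has a nonzero part in the unobserved region. By (b), the a priori bound is essential. Part (a) comes from the next theorem, which says how to produce determining observations.

\bigskip
{\bf Theorem 1.3.} {\it Assume $(F)$. Then every best fit of every rough datum is determining. The potential that produces it satisfies $\|e(\cdot,t)\|_{L^q(\Omega)}=M$ for a.e. $t$.}

\bigskip
{\bf Corollary 1.4.} {\it Assume $(F)$. The data for which $(P)$ is well posed form a dense $G_\delta$ subset of $L^2(Q^\omega)$. If $\tu$ is a nondegenerate Gaussian random element of $L^2(Q^\omega)$ that is almost surely rough, then $(P)$ is almost surely well posed.}

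\bigskip
The second statement applies, for instance, to an exact observation plus any nonzero multiple of a Brownian sheet. Some data must be excluded: Example 3.4 gives rough data with two optimal potentials, even for $\omega=\Omega$. Condition $(F)$ can be dropped if the source is generic too.

\bigskip
{\bf Theorem 1.5.} {\it For every $f$ in a dense $G_\delta$ subset of $L^2(Q)$, the determining observations form a dense $G_\delta$ subset of $\A$, and the data for which $(P)$ is well posed form a dense $G_\delta$ subset of $L^2(Q^\omega)$.}

\bigskip
We do not know whether this holds for every $f\in L^2(Q)$, and we obtain no rate of continuity.

Uniqueness theorems for a general time-dependent potential normally use infinitely many solutions, as in Isakov [12]. Results with one solution, from Bukhgeim and Klibanov [3] to Imanuvilov and Yamamoto [11], concern coefficients that depend on fewer variables, typically on $x$ alone. Lai, Lin and R\"uland [15] recover a space-time potential from one measurement for the nonlocal operator $(\partial_t-\Delta)^s$, $0<s<1$, where the data determine the solution without knowledge of the potential. Theorem 1.2(b) rules out such an argument for (1.1).

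Generic uniqueness of nearest points is due to Stechkin [20], and arguments of this type have long been used in nonconvex optimization; see [2] and [5]. For $(P)$ they give the uniqueness of the best fit, which is only the restriction of $u$ to $Q^\omega$. For linear control systems, one passes from there to the uniqueness of the control by saturation of the constraint and convexity [6]. Problem $(P)$ is not convex, and nonlinear tracking problems can have several minimizers even with a Tikhonov term, as shown by Pighin [18] and by Christof and Hafemeyer [4].

The new step here is the passage from the best fit to the potential on all of $Q$. An optimal state $u$ and its adjoint state $p$ solve a forward-backward system in which $e$ is a multiple of $|up|^{1/(q-1)}{\rm sgn}(up)$. Roughness of the datum forces two solutions with the same best fit to have the same adjoint state over $\omega$. We then continue the equality of the potentials to $\Omega$. For $q>2$, and so whenever $n\ge2$, the nonlinearity is not Lipschitz. Unique continuation for sublinear equations, as in Soave and Weth [19], compares a solution with zero, whereas we must compare two nonzero solutions. We cross the regular parts of the nodal sets with the $H^{-1}$ Carleman inequality of Imanuvilov and Yamamoto [10], and we go around the singular parts.

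Section 2 derives the optimality system and proves its unique continuation property. Section 3 contains the proofs of the results above and the example.

\section{The optimality system and its unique continuation}

A {\it box} is a product $B\times I$ of an open ball and an open interval, and $\nabla$ is the gradient in $x$. We write
$$
q'=\frac q{q-1},\qquad \theta=\frac1{q-1},\qquad \sigma(\xi)=|\xi|^\theta\,{\rm sgn}\,\xi,\qquad S(v)=\{v=0,\ \nabla v=0\}.
$$
We use two known facts about local weak solutions of $\pm v_t+L_0v+ev=g$, where $e$ is locally in $L^\infty_tL^q_x$ and $g\in L^2_{loc}$.

\medskip
(R) {\it Regularity} [14, Chapters III and IV]. We have $v\in W^{2,1}_{l,loc}$ for some $l>1$, because $v\in L^{2(n+2)/n}_{loc}$ and $\frac1q+\frac n{2(n+2)}<1$. The derivatives $v_t,\nabla v,\nabla^2v$ of any such function vanish a.e. on its zero set. Hence $g=0$ a.e. on $\{v=0\}$. If $g$ is locally bounded, $v$ satisfies interior H\"older estimates. If $e$ is locally bounded as well, then $v\in W^{2,1}_{l,loc}$ for all $l<\infty$, and $\nabla v$ is continuous.

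\medskip
(U) {\it Space-like unique continuation.} Let $g=0$ in $G\times I$, where $G$ is a domain, and let $t_0\in I$. If $v(\cdot,t_0)$ vanishes to infinite order at a point of $G$, then $v(\cdot,t_0)=0$ in $G$. See [1] for locally bounded $e$ and [13] in general. For unbounded $e$ we need only the case in which $v$ vanishes on a box.

\medskip
The following compactness property is essentially Lemma 3.1 and Claim 3.3 of [16]. We recall the argument. The embedding $H^1_0(\Omega)\subset L^{2q'}(\Omega)$ is compact. By (III) and the Aubin--Lions lemma, states with bounded $a$ form a precompact set in $L^2(0,T;L^{2q'}(\Omega))$, so one can pass to the limit in the product $eu$. Hence $u(e_m,a_m,f)\to u(e,a,f)$ in $L^2(Q)$ whenever $e_m\to e$ weak-star in $\M$ and $a_m\to a$. By (U), $u(e,a,0)$ cannot vanish on $Q^\omega$ if $|a|=1$. Compactness and linearity in $(a,f)$ then give
$$
|a|\le C\left(\|u(e,a,f)\|_{L^2(Q^\omega)}+\|f\|_{L^2(Q)}\right),\qquad e\in\M.
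\eqno(2.1)
$$
We conclude:

\medskip
(C) If $\Phi(e_m,a_m)$ is bounded, then along a subsequence $e_m\to e\in\M$ weak-star, $a_m\to a$, and $\Phi(e_m,a_m)\to\Phi(e,a)$ in norm. In particular, $\A$ is closed and $(P)$ has a solution.

\medskip
For $e\in\M$ and $g\in L^2(Q)$, property (III) with time reversed gives a unique solution, with zero boundary values, of
$$
-p_t+L_0p+ep=g,\qquad \Pi p(T)=0,\qquad p(0)-p(T)\in E.
\eqno(2.2)
$$
Let $u=u(e,a,f)$ and $u'=u(e',a',f')$, and test the equation of $u'-u$ with $p$. The high modes cancel in the terms at $t=0$ and $t=T$, and we obtain
$$
\int_Qg(u'-u)=\int_Q(f'-f)p-\int_Q(e'-e)u'p+(a'-a,p(0)).
\eqno(2.3)
$$
When $(e,a)$ solves $(P)$, its {\it adjoint state} is the solution $p$ of (2.2) with $g=1_\omega(u-\tu)$.

\bigskip
{\bf Lemma 2.1.} {\it Let $(e,a)$ solve $(P)$, with state $u$ and adjoint state $p$. Put $\rho(t)=\|u(t)p(t)\|_{L^{q'}(\Omega)}$. Then $p(0)=p(T)$, and for a.e. $t$ with $\rho(t)>0$,
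$$
e(\cdot,t)=M\sigma\left(\frac{u(t)p(t)}{\rho(t)}\right),\qquad \|e(\cdot,t)\|_{L^q(\Omega)}=M.
\eqno(2.4)
$$}

{\it Proof of Lemma 2.1.} Varying $a$ and using (2.3) gives $\Pi p(0)=0$, so $p(0)=p(T)$. Next take $\bar e\in\M$, and let $u'$ be the state of $(e+s(\bar e-e),a)$, $0<s<1$. Formula (2.3) with arbitrary $g$, together with (III), gives $\|u'-u\|_{L^2(Q)}\le Cs$. Thus $u'\to u$ weakly in $L^2(0,T;H^1_0(\Omega))$ as $s\to0$. Minimality gives
$$
0\le-2s\int_Q(\bar e-e)u'p+O(s^2).
$$
Hence $e$ maximizes $\bar e\mapsto\int_Q\bar e\,up$ over $\M$. The maximum is $M\int_0^T\rho\,dt<\infty$, and (2.4) is the case of equality in H\"older's inequality. $\endpf$

\bigskip
The next lemma is a form of the strong maximum principle.

\medskip
{\bf Lemma 2.2.} {\it Let $\zeta$ be a weak solution, with zero boundary values, of $\zeta_t+L_0\zeta+e\zeta=h$ in $\Omega\times(t_1,t_2)$, where $e\in L^\infty_tL^q_x$ and $0\le h\in L^2$. If $\zeta(t_1)=\zeta(t_2)=0$, then $h=0$.}

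\medskip
{\it Proof of Lemma 2.2.} The weak maximum principle gives $\zeta\ge0$. Take $\phi\in C_c^\infty(\Omega)$ and $\eta>0$, and use Moser's test function $\phi^2/(\zeta+\eta)$. Completing the square in the gradient terms, we find
$$
\frac d{dt}\int_\Omega\phi^2\log(1+\zeta/\eta)\ge-\int_\Omega\left(a^{ij}\partial_i\phi\,\partial_j\phi+|c+e|\phi^2\right)\ge-C_\phi.
$$
Since $\zeta(t_2)=0$, the integral on the left is at most $C_\phi(t_2-t_1)$ at every time. Letting $\eta\to0$ gives $\zeta=0$, and so $h=0$. $\endpf$

\bigskip
We now prove the two lemmas needed for the continuation. The first allows potentials that are singular along hypersurfaces.

\medskip
{\bf Lemma 2.3.} {\it Let $w,z\in W^{2,1}_2(B\times I)$ satisfy
$$
|w_t+L_0w|+|z_t-L_0z|\le(V_1+V_2)(|w|+|z|),
$$
where $V_1,V_2\ge0$. Suppose there are $\beta>1$ and unit vectors $\nu_1,\nu_2$ such that the integrals of $V_k(\cdot,t)^\beta$ over the chords of $B$ parallel to $\nu_k$ are bounded, uniformly in the chord and in $t$. If $w=z=0$ in $B'\times I$ for some ball $B'\subset B$, then $w=z=0$ in $B\times I$.}

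\medskip
{\it Proof of Lemma 2.3.} Take $t_0\in I$, shrink $I$ to $(t_0-\delta_0,t_0+\delta_0)$, and put $\ell(t)=\delta_0^2-(t-t_0)^2$. The Carleman inequality [10, Theorem 2.1], which holds for Lipschitz $a^{ij}$, provides a number $\lambda>0$ and a function $\psi\in C^2(\overline B)$, positive in $B$ and zero on $\partial B$, with the following property. Set
$$
\alpha=\frac{\exp(2\lambda\max\psi)-\exp(\lambda\psi)}{\ell},\qquad \tau=\frac s\ell,\qquad \hat v=v\exp(-s\alpha).
$$
If $v\in W^{2,1}_2(B\times I)$ vanishes on $\partial B\times I$ and in $B'\times I$, and $\pm v_t+L_0v=h$, then for all large $s$
$$
{\mathcal E}(v):=\int_I\left(\tau\|\hat v\|^2+\tau^{-1}\|\nabla\hat v\|^2\right)dt\le C\int_I\|\hat h\|^2_{H^{-1}(B)}\,dt.
\eqno(2.5)
$$
Here $\|\cdot\|$ is the norm of $L^2(B)$. We have used $s|\nabla\alpha|\le C\tau$ to move the weight inside the gradient.

Let $\delta>0$. Since $\beta>1$, there is an $R$ such that $V_k1_{\{V_k>R\}}$ has integral at most $\delta$ over each chord parallel to $\nu_k$. For $\phi\in H_0^1(B)$ we have $\sup\phi^2\le2\int|\phi\,\partial_{\nu_k}\phi|$ on almost every such chord. Therefore
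$$
\int_BV_k1_{\{V_k>R\}}\phi^2\le2\delta\|\phi\|\,\|\nabla\phi\|.
$$
Apply this to $\phi$ and to a test function. By the Cauchy--Schwarz inequality, every $h$ with $|h|\le V_k|\phi|$ satisfies
$$
\|h\|^2_{H^{-1}(B)}\le C\left(R^2\|\phi\|^2+\delta^2\|\phi\|\,\|\nabla\phi\|\right).
\eqno(2.6)
$$

For small $\varepsilon>0$, choose $\chi\in C_c^\infty(B)$ equal to $1$ on $\{\psi\ge\varepsilon\}$. Let $\alpha_\varepsilon$ be the minimum of $\alpha$ on $\{\psi\le\varepsilon\}\times I$. It is attained where $\psi=\varepsilon$ and $t=t_0$. We apply (2.5) to $\chi w$ and $\chi z$ and use (2.6). The commutators with $\chi$ are supported in $\{\psi\le\varepsilon\}$, so
$$
{\mathcal E}(\chi w)+{\mathcal E}(\chi z)\le C\left(\frac{R^2}s+\delta^2\right)\left({\mathcal E}(\chi w)+{\mathcal E}(\chi z)\right)+C_\varepsilon\exp(-2s\alpha_\varepsilon).
$$
Fix $\delta$ small and let $s\to\infty$. It follows that $w=z=0$ on the open set $\{\alpha<\alpha_\varepsilon\}$, which contains $\{\psi>\varepsilon\}\times\{t_0\}$. Since $\varepsilon$ and $t_0$ are arbitrary, the lemma follows. $\endpf$

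\bigskip
The second lemma is not new. Much sharper estimates, under doubling conditions, are due to Han and Lin [9] and to Hallgren, Koirala and Ma [8]. We derive the form we need from (U) by the usual blow-up argument.

\medskip
{\bf Lemma 2.4.} {\it Let $G\subset\Omega$ be a domain, and let $\pm v_t+L_0v+ev=0$ in $G\times I$ with $e$ locally bounded. Suppose $v(\cdot,t)\not\equiv0$ for every $t\in I$. Then for a.e. $t\in I$ the set $\{x:(x,t)\in S(v)\}$ has $(n-1)$-dimensional Hausdorff measure zero.}

\medskip
{\it Proof of Lemma 2.4.} We may take the plus sign. Fix a point of $G\times I$ and use it as the origin. For $0<r\le r_0$, with $r_0$ small, put
$$
Z_r=B_r\times(-r^2,r^2),\qquad m(r)=\sup_{Z_r}|v|,\qquad v_r(x,t)=v(rx,r^2t)/m(r).
$$
By (U) there is an integer $k\ge0$ such that $\mu(r)=m(r)r^{-k-1/2}$ is unbounded as $r\to0$. Suppose that a sequence $r_i\to0$ satisfies
$$
\mu(R)\le A\mu(r_i)\quad\mbox{for }r_i\le R\le r_0,
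\eqno(2.7)
$$
with $A$ fixed. By interior estimates, a subsequence of $v_{r_i}$ converges locally uniformly, with its spatial gradient, to an entire solution $P$ of $P_t=a^{ij}(0)\partial_i\partial_jP$. We have $\sup_{Z_1}|P|=1$ and $\sup_{Z_R}|P|\le AR^{k+1/2}$ for $R\ge1$. So $P$ is a nonzero polynomial of parabolic degree at most $k$. By equivalence of norms, $\sup_{Z_\eta}|P|\ge c_k\eta^k$ for $\eta\le1$, where $c_k>0$ depends only on $k$ and $n$.

We show that (2.7) holds for every sequence $r_i\to0$. Call $r$ a record if $\mu(R)\le\mu(r)$ for $r\le R\le r_0$. There are arbitrarily small records. Fix $\eta<\frac12$ with $c_k\eta^{-1/2}>2^{k+2}$. By the preceding paragraph with $A=1$, every sufficiently small record $r$ satisfies
$$
\mu(\eta r)>2^{k+1}\mu(r)\ge\sup_{[r/2,r_0]}\mu.
$$
Thus there is another record in $[\eta r,r/2]$. By iteration, $[\eta r,r]$ contains a record for every small $r$. This gives (2.7) with $A=\eta^{-k-1/2}$ for large $i$.

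Let ${\mathcal H}^{n+1}$ and ${\mathcal H}^{n+1}_\infty$ denote Hausdorff measure and content for the parabolic distance. The algebraic set $S(P)$ contains no piece of a hypersurface. Indeed, a noncharacteristic piece would give $P=0$ by Holmgren's theorem. A piece of a plane $\{t=t_1\}$ would give $P(\cdot,t_1)=0$, and then $P=0$ by the equation. So $S(P)$ is a finite union of smooth manifolds of dimension at most $n-1$. Its parabolic dimension is at most $n$, and ${\mathcal H}^{n+1}(S(P))=0$.

If $v_{r_i}\to P$ as above, the sets $S(v_{r_i})\cap\overline Z_1$ eventually lie in any given neighborhood of $S(P)\cap\overline Z_1$. Hence ${\mathcal H}^{n+1}_\infty(S(v)\cap Z_r)=o(r^{n+1})$. This holds at every point, so the density theorem [7, 2.10.19] gives ${\mathcal H}^{n+1}(S(v))=0$. Finally, cover $S(v)$ by cylinders of radii $r_i$ and time intervals $I_i$, with $\sum r_i^{n+1}$ arbitrarily small. Then
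$$
\int\sum_{i:\,t\in I_i}r_i^{n-1}\,dt=2\sum_ir_i^{n+1},
$$
and Fatou's lemma gives the assertion. $\endpf$

\bigskip
{\bf Proposition 2.5.} {\it Let $I$ be an open interval and $\kappa\in L^\infty(I)$. Let $f,g\in L^\infty_{loc}(\Omega\times I)$ vanish outside $\omega\times I$. Let $(u_1,p_1)$ and $(u_2,p_2)$ be continuous local weak solutions in $\Omega\times I$ of
$$
u_t+L_0u+\kappa(t)\sigma(up)\,u=f,\qquad -p_t+L_0p+\kappa(t)\sigma(up)\,p=g.
\eqno(2.8)
$$
If they agree in $\omega\times I$, then $u_1p_1=u_2p_2$ in $\Omega\times I$.}

\medskip
By (R), the four functions lie in $W^{2,1}_{l,loc}$ for all $l<\infty$ and have continuous gradients. Put $w=u_1-u_2$, $z=p_1-p_2$ and $S=S(u_1)\cup S(p_1)$. Let $O$ be the interior of $\{w=z=0\}$ in $\Omega\times I$. We begin with a local statement.

\medskip
{\bf Claim 2.6.} {\it If $(x_0,t_0)\in(\Omega\times I)\setminus S$ is a limit of points $(x_m,t_0)\in O$, then $(x_0,t_0)\in O$.}

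\medskip
{\it Proof of Claim 2.6.} Define
$$
U=\frac{\sigma(u_1)-\sigma(u_2)}w,\qquad W=\frac{\sigma(p_1)-\sigma(p_2)}z,
$$
with the value $0$ where the denominator vanishes. Since $\sigma$ is multiplicative,
$$
\sigma(u_1p_1)-\sigma(u_2p_2)=\sigma(p_1)Uw+\sigma(u_2)Wz.
$$
Subtracting the two systems gives, near $(x_0,t_0)$,
$$
|w_t+L_0w|+|z_t-L_0z|\le C(1+U+W)(|w|+|z|).
$$
By continuity, $w,z,\nabla w,\nabla z$ vanish at $(x_0,t_0)$. Fix $\beta>1$ with $\beta(1-\theta)<1$.

If $u_1(x_0,t_0)\ne0$, then $U$ is bounded near this point. Otherwise $\nabla u_1(x_0,t_0)\ne0$. Let $\nu$ be its direction, and put $u^s=u_2+sw$. On a small box $B\times I_1$ about $(x_0,t_0)$ we have $\partial_\nu u^s\ge c_0>0$ and $|u^s|\le1$ for all $s\in[0,1]$. Also $0\le U\le\int_0^1\sigma'(u^s)\,ds$. On any chord of $B$ parallel to $\nu$, Jensen's inequality and the change of variable $\xi=u^s$ give
$$
\int_{\rm chord}U^\beta\le\frac1{c_0}\int_{-1}^1\sigma'(\xi)^\beta\,d\xi<\infty.
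$$
The same argument applies to $W$. For large $m$ there is a box $B'\times I_2\subset O\cap(B\times I_1)$ containing $(x_m,t_0)$. Lemma 2.3 shows that $B\times I_2\subset O$. $\endpf$

\medskip
{\it Proof of Proposition 2.5.} The products agree on $(\overline\omega\cap\Omega)\times I$ by continuity. Let $G$ be a component of $\Omega\setminus\overline\omega$. It suffices to find one time in $I$ at which they agree on $G$. The same argument on subintervals then gives a dense set of such times.

The set $\Gamma=\partial G\cap\Omega$ is nonempty and lies in $\overline\omega$. So the two solutions have the same values and gradients on $\Gamma\times I$. There are two cases.

{\it Case 1: $S(u_1)$ or $S(p_1)$ contains a nonempty relatively open subset of $\Gamma\times I$.} Say $S(u_1)$ contains $(\Gamma\cap B)\times I'$, where $B\Subset\Omega$ is a ball centered on $\Gamma$. Then $S(u_2)$ contains this set too.

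If a continuous function $h\in W^{1,l}(B)$ vanishes on $\Gamma\cap B$, then $1_Gh\in W^{1,l}(B)$ and $\nabla(1_Gh)=1_G\nabla h$. This follows by approximating $h$ by $(|h|-\delta)_+{\rm sgn}\,h$. Applying it to $u_i(\cdot,t)$ and to its first derivatives, we see that $1_Gu_i\in W^{2,1}_{l,loc}(B\times I')$. Since $f=0$ in $G\times I$, this function solves a homogeneous linear equation with bounded potential. It vanishes over the nonempty open set $B\cap\omega$. By (U) it vanishes in $B\times I'$, and by (U) again $u_i=0$ in $G\times I'$ for $i=1,2$. Thus both products vanish in $G\times I'$. The argument for $S(p_1)$ is the same.

{\it Case 2: both closed sets are nowhere dense in $\Gamma\times I$.} Then some point of $\Gamma\times I$ lies outside $S$. Since $\omega\times I\subset O$, Claim 2.6 gives a box $B\times I'\subset O\setminus S$ about this point. The ball $B$ meets $G$. Hence, for every $t\in I'$, neither $u_1(\cdot,t)$ nor $p_1(\cdot,t)$ vanishes identically in $G$. Both functions solve homogeneous equations in $G\times I'$. By Lemma 2.4 there is a $t_1\in I'$ such that the relatively closed set $N=\{x\in G:(x,t_1)\in S\}$ has $(n-1)$-dimensional measure zero.

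Therefore $G\setminus N$ is connected and dense in $G$. The set $\{x\in G\setminus N:(x,t_1)\in O\}$ is nonempty and open. By Claim 2.6 it is also closed in $G\setminus N$. Hence $w(\cdot,t_1)=z(\cdot,t_1)=0$ in $G$. $\endpf$

\section{Uniqueness of the solution to $(P)$}

To apply Proposition 2.5, we must show that the best fit determines the adjoint state over $\omega$ and the factor $\kappa(t)$. We must also deal with the times at which (2.4) gives no information. Condition $(F)$ is assumed until the proof of Theorem 1.5.

\bigskip
{\bf Lemma 3.1.} {\it If $0$ is a best fit of $\tu\in L^2(Q^\omega)$, then $\tu=0$.}

\medskip
{\it Proof of Lemma 3.1.} Since $0\in\A$, we have $f=0$ in $Q^\omega$, and so $f=0$. Then $\A$ is a union of lines through $0$, and minimality gives $\tu\perp\A$. The positive function $v=\exp(-\lambda_1t)X_1$ is the state of $(0,X_1)$. For $\phi\in C_c^\infty(Q^\omega)$ and small $\varepsilon$, the function $v+\varepsilon\phi$ is the state of $(e,X_1)$ with
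$$
e=-\varepsilon(\phi_t+L_0\phi)/(v+\varepsilon\phi)\in\M.
$$
Thus $\tu\perp\phi$ for all such $\phi$. $\endpf$

\bigskip
Now let $\tu$ be rough, let $y$ be a best fit, and put $g=1_\omega(y-\tu)$. Every pair with observation $y$ solves $(P)$. By (R), its state and its adjoint state $p$ are continuous in $Q$. Since $y(\cdot,t)\in H^1(\omega)$ for a.e. $t$,
$$
\mbox{for a.e. }t,\quad g(\cdot,t)\notin H^1(B)\ \mbox{ for every ball }B\subset\omega.
\eqno(3.1)
$$
By (R), it follows that
$$
p\mbox{ does not vanish identically on }B\times N\mbox{ if }B\subset\omega\mbox{ is a ball and }|N|>0.
\eqno(3.2)
$$

\medskip
{\bf Lemma 3.2.} {\it Let $(e_i,a_i)$, $i=1,2$, have the observation $y$, and let $u_i,p_i,\rho_i$ be as in Lemma 2.1. Then the open set $Y=\{(x,t)\in Q^\omega:yp_1p_2\ne0\}$ is nonempty and dense in $\{y\ne0\}$. Let $J$ be its projection to the time axis. On $J$ we have $\rho_1=\rho_2$ a.e., and these functions are locally bounded away from zero. Moreover, $p_1=p_2$ in $\omega\times J$.}

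\medskip
{\it Proof of Lemma 3.2.} The first assertion follows from Lemma 3.1 and (3.2). The state equations give $(e_1-e_2)y=0$ in $Q^\omega$.

Take a box $B\times I\Subset Y$. On $I$ the functions $\rho_i$ are bounded away from zero. Since $e_1=e_2$ on the box, (2.4) gives
$$
p_1=\gamma(t)p_2\ \mbox{ in }B\times I,\qquad \gamma=\rho_1/\rho_2.
$$
Choose $0\le\phi\in C_c^\infty(B)$, $\phi\ne0$. Then $\gamma=(p_1,\phi)/(p_2,\phi)$ a.e., and this quotient is Lipschitz in $t$ by the adjoint equations. On the box, $p_1$ and $p_2$ solve the same equation, with right side $g$. Substituting $p_1=\gamma p_2$ gives
$$
(\gamma-1)g=\gamma'p_2.
$$
For a.e. $t$ the right side belongs to $H^1(B)$. By (3.1), $\gamma=1$. Hence $p_1=p_2$ on $Y$, and $\rho_1=\rho_2$ a.e. on $J$.

In $\omega\times J$ we have $e_1=e_2$ where $y\ne0$, and $e_1=e_2=0$ where $y=0$ by (2.4). So $p_1-p_2$ solves a homogeneous equation there. It vanishes on $Y$, and (U) completes the proof. $\endpf$

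\bigskip
The next lemma uses the fact that the adjoint state is exactly periodic.

\medskip
{\bf Lemma 3.3.} {\it If $(e,a)$ has the observation $y$ and the state $u$, then
$$
\|e(\cdot,t)1_{\{u(\cdot,t)\ne0\}}\|_{L^q(\Omega)}=M\quad\mbox{for a.e. }t.
$$
In particular, $e=0$ a.e. on $\{u=0\}$. Also, the set $J$ in Lemma 3.2 is dense in $(0,T)$.}

\medskip
{\it Proof of Lemma 3.3.} Put $e_1=e1_{\{u\ne0\}}$. The pair $(e_1,a)$ also has the state $u$. Let $p_1$ be its adjoint state. Suppose that, for some $\delta>0$, the set
$$
N=\{t:\|e_1(\cdot,t)\|_{L^q(\Omega)}\le M-\delta\}
$$
has positive measure. By Lemma 2.1, $up_1=0$ a.e. in $\Omega\times N$. For small $\varepsilon>0$, the potential
$$
e_2=e_1-\varepsilon1_N(t)\,{\rm sgn}\,p_1
$$
belongs to $\M$ and satisfies $e_2u=e_1u$. So $(e_2,a)$ has the state $u$ as well. Let $p_2$ be its adjoint state. Then $z=p_2-p_1$ satisfies
$$
-z_t+L_0z+e_2z=\varepsilon1_N|p_1|\ge0,\qquad z(0)=z(T).
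$$
Apply Lemma 3.2 to these two pairs. Since $\rho_1>0$ on $J$, we have $|J\cap N|=0$. Thus $z$ solves a homogeneous equation in $\Omega\times J$ and vanishes in $\omega\times J$. By (U), $z(t_0)=0$ for any $t_0\in J$.

Extend $z$ and its equation periodically in time, and apply Lemma 2.2 to $\zeta(t)=z(t_0-t)$ on $(0,T)$. We obtain $p_1=0$ in $\Omega\times N$, which contradicts (3.2). This proves the equality of the norms.

If an open interval $I$ misses $J$, then $y=0$ in $\omega\times I$, because $Y$ is dense in $\{y\ne0\}$. By $(F)$, $f=0$ in $\Omega\times I$, and by (U), $u=0$ there. This contradicts the equality just proved. $\endpf$

\bigskip
{\it Proof of Theorem 1.3.} Let $(e_1,a_1)$ and $(e_2,a_2)$ have the observation $y$, and use the notation of Lemma 3.2. On every interval $I\Subset J$, both $(u_1,p_1)$ and $(u_2,p_2)$ solve (2.8) with the same bounded function $\kappa=M\rho_1^{-\theta}$. They agree in $\omega\times I$. Proposition 2.5 and (2.4) give $e_1=e_2$ in $\Omega\times J$.

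Hence $u_1-u_2$ solves a homogeneous equation in $\Omega\times J$, and it vanishes there by (U). Since $J$ is dense and the states lie in $C([0,T];L^2(\Omega))$, we get $u_1=u_2$ in $Q$ and $a_1=a_2$. The equation now gives $e_1=e_2$ a.e. on $\{u_1\ne0\}$. On $\{u_1=0\}$ both potentials vanish a.e. by Lemma 3.3. So $y$ comes from exactly one pair $(e,a)$, and $\|e(\cdot,t)\|_{L^q(\Omega)}=M$ for a.e. $t$.

Finally, suppose $\Phi(e_m,a_m)\to y$. By (C) and uniqueness, $a_m\to a$ and $e_m\to e$ weakly in $L^q(Q)$. Also
$$
\|e_m\|_{L^q(Q)}\le MT^{1/q}=\|e\|_{L^q(Q)}.
\eqno(3.3)
$$
Since $L^q(Q)$ is uniformly convex, $e_m\to e$ in norm. $\endpf$

\bigskip
The genericity arguments that remain follow the classical pattern of [20] and [5]. Write $\Phi_f$ to show the dependence on the source. Let $d(\tu,f)$ be the minimum value in $(P)$, and let ${\mathcal W}$ be the set of pairs $(\tu,f)\in L^2(Q^\omega)\times L^2(Q)$ for which $(P)$ is well posed.

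By (III), $\|\Phi_f(e,a)-\tu\|$ is Lipschitz in $(\tu,f)$, uniformly in $(e,a)$. Thus $d$ is Lipschitz. It also follows that, for each $k$, the condition
$$
{\rm diam}\,\{(e,a):\|\Phi_f(e,a)-\tu\|\le d(\tu,f)+\eta\}<1/k\quad\mbox{for some }\eta>0
$$
defines an open set of pairs $(\tu,f)$. Here the diameter is taken in $L^q(Q)\times E$. The intersection of these open sets is ${\mathcal W}$. So ${\mathcal W}$ and all its sections ${\mathcal W}_f=\{\tu:(\tu,f)\in{\mathcal W}\}$ are $G_\delta$ sets.

We will use Phelps' theorem [17]: a real Lipschitz function on a separable Banach space is G\^ateaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure.

\bigskip
{\it Proof of Corollary 1.4.} Almost surely, $\tu$ is rough and $d(\cdot,f)$ is G\^ateaux differentiable at $\tu$. For any best fit $y$ and any $h\in L^2(Q^\omega)$,
$$
d(\tu+sh,f)^2\le\|y-\tu-sh\|^2,\qquad s\in{\bf R},
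$$
with equality at $s=0$. Hence the gradient of $d^2$ at $\tu$ is $2(\tu-y)$, and the best fit is unique. By (C), the observations of any minimizing sequence converge to $y$. Theorem 1.3 then shows that $(P)$ is well posed.

For density, it suffices to exhibit one such Gaussian element, since its law has full support. Let $b$ be a bounded, continuous, nowhere differentiable function on ${\bf R}$. Let $\phi_k\in C_c^\infty(Q^\omega)$ span a dense subspace of $L^2(Q^\omega)$, with $\|\phi_k\|_{C^1}\le2^{-k}$. If the $\xi_k$ are independent standard normal variables, then
$$
\tu=b(x_1)+\sum_k\xi_k\phi_k
\eqno(3.4)
$$
is nondegenerate and almost surely rough. $\endpf$

\bigskip
{\it Proof of Theorem 1.2.} (a) The set of determining observations is ${\mathcal W}_f\cap\A$, which is a $G_\delta$ subset of $\A$. Given $y_0\in\A$ and $\delta>0$, choose $\tu\in{\mathcal W}_f$ with $\|\tu-y_0\|<\delta$. Its best fit $y$ satisfies $\|y-y_0\|<2\delta$. Every sequence whose observations tend to $y$ is minimizing for $\tu$. So $y$ is determining.

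(b) Let $u$ be the state of $(e,a)$, and put $Q'=(\Omega\setminus\overline\omega)\times(0,T)$. If $u=0$ in $Q'$, we may add to $e$ any small multiple of $1_{Q'}$. Otherwise choose $0\ne\phi\in C_c^\infty(Q'\cap\{u\ne0\})$. For small $\varepsilon$, the function $u+\varepsilon\phi$ is the state of $(e_\varepsilon,a)$, where
$$
e_\varepsilon=e-\varepsilon\,\frac{\phi_t+L_0\phi+e\phi}{u+\varepsilon\phi}\in\M
$$
and the quotient is zero off the support of $\phi$. These states are distinct and have the same observation. Density follows from $\Phi(se,a)\to\Phi(e,a)$ as $s\uparrow1$, valid for every $e\in\M$.

(c) Call this set $\A_0$. It is closed by (C). Let $e$ vanish in $Q'$. We approximate $\Phi(e,a)$ by points of $\A\setminus\A_0$. Replacing $e$ by $se$, we may assume that it lies in the interior of $\M$. By (U), $u(e,X_1,0)$ does not vanish identically in $Q'$. After a small change of $a$, we may therefore assume that the state $u$ has no zero in the closure of some box $Z=B\times I\Subset Q'$.

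Let $u_\varepsilon$ be the state of $(e+\varepsilon1_Z,a)$. As $\varepsilon\to0$, it converges to $u$ in $L^2(Q)$, and locally uniformly by (R). So it has a strict sign on $Z$ for small $\varepsilon>0$. Suppose its observation were also that of a state $\bar u$ whose potential vanishes in $Q'$. Then $w=\bar u-u_\varepsilon$ vanishes in $Q\setminus Q'$, and (R) gives
$$
w_t+L_0w=\varepsilon1_Zu_\varepsilon\quad\mbox{in }Q.
$$
By (U), $w(t)=0$ for $t\notin\overline I$. Lemma 2.2, applied to $w$ or $-w$, gives a contradiction. $\endpf$

\bigskip
{\it Proof of Theorem 1.5.} We no longer assume $(F)$. Let $\tu$ be given by (3.4). Let $f=\xi_0+f_0$, where $\xi_0$ is a standard normal constant and $f_0$ is a nondegenerate Gaussian element of $L^2(Q)$. We take $\tu,\xi_0,f_0$ independent. Only countably many level sets of $f_0$ have positive measure, so almost surely $f\ne0$ a.e. in $Q$. Also, almost surely $\tu$ is rough and $d$ is G\^ateaux differentiable at $(\tu,f)$. Fix such a pair.

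Let $(e,a)$ solve $(P)$, with best fit $y$ and adjoint state $p$. For $h\in L^2(Q^\omega)$ and $k\in L^2(Q)$,
$$
d(\tu+sh,f+sk)^2\le\|\Phi_{f+sk}(e,a)-\tu-sh\|^2,
$$
with equality at $s=0$. By (2.3), the gradient of $d^2$ at $(\tu,f)$ is $2(\tu-y,p)$. So any two solutions $(e_i,a_i)$ have the same best fit, and the same adjoint state $p$ on all of $Q$. The adjoint equations give $(e_1-e_2)p=0$.

By (R), the states $u_i$ are nonzero a.e. in $Q$. Statements (3.1) and (3.2) did not use $(F)$, so $p(\cdot,t)\not\equiv0$ for a.e. $t$. Hence $\rho_i>0$ a.e., and (2.4) shows that $e_1=e_2=0$ a.e. on $\{p=0\}$. Therefore $e_1=e_2$, and (2.1), applied to $u_1-u_2$, gives $a_1=a_2$. By (C), (2.4) and the argument at (3.3), $(P)$ is well posed.

Thus ${\mathcal W}$ is a dense $G_\delta$ set. By the Kuratowski--Ulam theorem, ${\mathcal W}_f$ is dense for every $f$ in a dense $G_\delta$ subset of $L^2(Q)$. For these $f$, the proof of Theorem 1.2(a) applies without change. $\endpf$

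\bigskip
{\bf Example 3.4.} Take $\Omega=\omega=(-1,1)$, $L_0=-\partial_x^2$ and $f=0$. Choose $M$ so small that
$$
\int_\Omega(v_x^2+e(\cdot,t)v^2)\,dx\ge\frac12\int_\Omega v_x^2\,dx
$$
for all $e\in\M$, all $v\in H^1_0(\Omega)$ and a.e. $t$. The map $u(0)\mapsto u(T)$ is then a strict contraction, uniformly in $e$, so (III) holds with $\K=1$. Note that $X_1$ is even.

Let $\tu\ne0$ be odd in $x$. If $(e,a)$ solves $(P)$ with state $u$, then $(e(-x,t),-a)$ solves it with state $-u(-x,t)$. Suppose the two potentials coincide. Then $u$ is even, by the uniqueness in (III), and so $\|u-\tu\|\ge\|\tu\|$. This makes $0$ a best fit, contrary to Lemma 3.1.

Hence every nonzero odd datum has at least two optimal potentials. This includes rough data such as $\tu=b(|x|)\,{\rm sgn}\,x$. For these data, Theorem 1.3 shows that the two potentials produce different best fits, each of which is determining.

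\end{document}
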